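# Limits of prediction for Hawkes processes with RKHSs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a subcritical ReLU Hawkes process with bounded memory can be predicted when its interaction functions lie, up to offsets, in a ball of a reproducing kernel Hilbert space (RKHS). Bonnet and Sangnier fit this model through a softplus link of sharpness $\omega$, and bound the cost of that smoothing on the training data by $O(1/\omega)$. We study the worst-case loss of log-likelihood on an independent test trajectory with the same horizon $T$.

For the Gaussian kernel and $d\ge 6$ components, every estimator that predicts with the ReLU link loses order $T$, although this is the true link. With a softplus link and a deterministic $\omega\in[1,T]$, the best possible loss is $T/\omega+\omega$ up to logarithms, and the norm-constrained estimator of Bonnet and Sangnier attains it on a fine grid. No data-driven $\omega$ beats $\sqrt T$, and no convex log-concave link beats $T^{1/2-1/(2^{d-2}-2)}$. Yet the same estimator, fitted with $\omega=T$ and read through a link with a polynomial tail, loses only $O(\log^5T)$. For Matérn kernels of Sobolev order at least one, a polynomial gap already occurs for one neuron with a fixed baseline.

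## 1 Introduction

Nonlinear Hawkes processes (Brémaud and Massoulié, 1996) describe events that excite or inhibit one another. In neuroscience, the ReLU link is attractive because it lets a neuron be completely silent, as during a refractory period. Bonnet and Sangnier (2024) estimate the interaction functions of this model in an RKHS. They replace the ReLU by a softplus function of sharpness $\omega$, and the compensator by a Riemann sum with $M$ terms. Their Proposition 4 bounds the gap to the exact maximum likelihood estimator by $O(1/M)+O(1/\omega)$.

That bound concerns the training trajectory, and it only improves as $\omega$ grows. Models, however, are selected and compared by their log-likelihood on an independent trajectory. We ask how far the guarantee can be extended to this criterion, for their estimator or any other.

The answer depends on the link used for prediction. The table gives the worst-case loss of test log-likelihood relative to the true model, up to constants. It assumes the Gaussian kernel, $d\ge6$ components and a subcritical true process. Lower bounds hold with probability bounded away from zero. Upper bounds hold with probability $1-1/T$ and require a fine grid.

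| Link used for prediction | Every estimator loses at least | The norm-constrained softplus fit loses at most |
|---|---|---|
| ReLU | $T$ | – |
| Softplus, deterministic $\omega\in[1,T]$ | $T/\omega+\omega$ | $T/\omega+\omega\log^5T$ |
| Softplus, any data-driven $\omega$ | $\sqrt T$ | $\sqrt T\log^5T$, with $\omega=\sqrt T$ |
| Any convex log-concave link | $T^{1/2-1/(2^{d-2}-2)}$ | $\sqrt T\log^5T$, with softplus |
| Squareplus | – | $\log^5T$, with $\omega=T$ |

Thus smoothing the link is statistically necessary, and the term $T/\omega$ has an unavoidable companion of order $\omega$. All lower bounds in the table come from one explicit family of networks.

## 2 Related work

Kernel methods for Hawkes processes include the online method of Yang et al. (2017) and the batch method of Bonnet and Sangnier (2024). Kim and Iwata (2025) later obtained an exact representer theorem for linear processes. Mummalaneni and Jain (2026) fit the ReLU likelihood with random features and assess it on held-out data. Convex log-concave links are the standard class for which the log-likelihood is concave (Paninski, 2004).

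The closest statistical guarantees exclude the situation studied here. Sulem et al. (2024) obtain $L^1$ posterior concentration rates, assuming for the ReLU link that one spike cannot silence a neuron. Davis and Kresin (2026) obtain parametric upper and lower bounds for links bounded away from zero. We know of no earlier lower bound that separates links by their test likelihood.

Hall (1987) showed that tails govern the Kullback–Leibler loss of kernel density estimates, and keeping an estimate away from zero is a classical remedy (Yang and Barron, 1999). The benefit of predicting outside the model under logarithmic loss is known for misspecified problems (Marsden et al., 2021; Mourtada and Gaïffas, 2022). Our model is well specified. Its obstruction is closer in spirit to the Helly-type obstructions to proper learning of Bousquet et al. (2020).

Our proofs borrow three ideas: Le Cam's testing method, bracketing for counting-process likelihoods (van de Geer, 1995), and regeneration at empty windows (Costa et al., 2020; Sulem et al., 2024). The squareplus function is taken from Barron (2021). Proofs are in Appendices A to D.

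## 3 Prediction of Hawkes processes

Let $N=(N^{(1)},\dots,N^{(d)})$ be a point process with event times $T_n^{(\ell)}$ and no event before time $0$. Let $N_t$ be its total number of events in $[0,t)$. For a fixed memory $A>0$, the *window* at time $t$ records the types and lags of recent events:
$$\xi_t=\{(\ell,t-T_n^{(\ell)}):0<t-T_n^{(\ell)}\le A\}.$$

Let $\mathcal H$ be an RKHS on $\mathbb R$. Throughout, its kernel satisfies
$$k(x,x)\le\kappa^2,\qquad |k(x,y)-k(x,y')|\le L_k|y-y'|.$$
A parameter $\theta=(\mu,h,b)$ defines interaction functions $g_{j\ell}=h_{j\ell}+b_{j\ell}$ on $[0,A]$, and
$$x_\theta^{(j)}(\xi)=\mu_j+\sum_{(\ell,u)\in\xi}g_{j\ell}(u),\qquad \lambda_\theta^{(j)}=\max(0,x^{(j)}_\theta).$$
For $B,C>0$ and $\rho\in(0,1)$, the parameter set of Bonnet and Sangnier and its subcritical part are
$$\Omega=\Big\{\theta:\mu\in[0,B]^d,\ \|b\|_\infty\le B,\ \sum_{j,\ell}\|h_{j\ell}\|_{\mathcal H}^2\le C^2\Big\},$$
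$$\Omega_\rho=\Big\{\theta\in\Omega:\max_\ell\sum_j\int_0^A\max(0,g_{j\ell})\le\rho\Big\}.$$
The process $N$ has intensity $\lambda_\star(\xi_t)$, where $\lambda_\star=\lambda_{\theta^\star}$ and $\theta^\star\in\Omega_\rho$.

An *estimator* observes $N$ on $[0,T]$. It returns, measurably, real numbers $\hat\mu_j$, bounded measurable functions $\hat g_{j\ell}$ on $[0,A]$ and nondecreasing links $\hat\varphi_j:\mathbb R\to\mathbb R_+$. It predicts with
$$\hat\lambda^{(j)}(\xi)=\hat\varphi_j\Big(\hat\mu_j+\sum_{(\ell,u)\in\xi}\hat g_{j\ell}(u)\Big).$$
The fitted functions need not be smooth or satisfy any norm constraint.

The negative log-likelihood is
$$L(\lambda)=\sum_{j=1}^d\Big[\int_0^T\lambda^{(j)}(\xi_t)\,dt-\int_0^T\log\lambda^{(j)}(\xi_t)\,N^{(j)}(dt)\Big].$$
Let $L'$ be the same criterion on an independent copy $N'$ of $N$, with windows $\xi'_t$. The *test loss* is
$$\mathcal E=L'(\hat\lambda)-L'(\lambda_\star)\in(-\infty,+\infty].$$

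Probabilities refer to both trajectories. The positive constants $c,c'$ depend only on $(k,d,A,B,C,\rho)$ and may change from line to line. "For large $T$" means for $T$ above such a constant.

### 3.1 Lower bounds

The softplus link of sharpness $\omega>0$ is $x\mapsto\log(1+e^{\omega x})/\omega$.

**Proposition 1 (Lower bounds for all estimators).** *Assume that $d\ge6$ and that $\mathcal H$ contains a function that is strictly monotone on $[0,A]$. For large $T$ and every estimator of one of the kinds below, there is $\theta^\star\in\Omega_\rho$, with positive baselines, such that*
$$\mathbb P(\mathcal E\ge cR_T)\ge c.$$

*(i) If the links are the ReLU, then $R_T=T$.*

*(ii) If the links are softplus functions, with sharpnesses that may depend on the data and the component, then $R_T=\sqrt T$. If the sharpness is a deterministic $\omega\in[1,T]$, then $R_T=T/\omega+\omega$.*

*(iii) If the links are convex and log-concave, and possibly data-dependent, then $R_T=T^{1/2-1/(2^{d-2}-2)}$.*

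The monotonicity assumption holds for Gaussian and Matérn kernels, with the function $k(\cdot,0)$. Part (i) applies to the exact maximum likelihood estimator. It also applies to any penalized, discretized or validated fit that is then used with the ReLU link. Part (iii) shows that learning the link cannot improve much on $\sqrt T$ within Paninski's class.

### 3.2 Upper bounds

Define the softplus and squareplus shapes
$$\psi_1(x)=\log(1+e^x),\qquad\psi_0(x)=\tfrac12\big(x+\sqrt{x^2+4}\big),$$
and let $\varphi_{p,\omega}(x)=\psi_p(\omega x)/\omega$ for $p\in\{0,1\}$.

Let $L_{M,\omega}(\theta)$ be $L(\varphi_{1,\omega}\circ x_\theta)$ with each time integral replaced by its Riemann sum on the grid $(n-1)T/M$, $1\le n\le M$. Let $\hat\theta$ be a measurable minimizer of $L_{M,\omega}$ over $\Omega$. This is the estimator in Proposition 4 of Bonnet and Sangnier (2024).

Write $\operatorname{Ent}(\epsilon)$ for the logarithm of the smallest size of an $\epsilon$-net of $\Omega$, for the supremum distance on baselines and interaction functions.

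**Proposition 2 (Test loss of the softplus fit).** *Let $d\ge1$, $1\le\omega\le T$, $M\ge T\omega^2$ and $p\in\{0,1\}$. Predict with $\hat\lambda=\varphi_{p,\omega}\circ x_{\hat\theta}$. For large $T$ and every $\theta^\star\in\Omega_\rho$, with probability at least $1-1/T$,*
$$\mathcal E\le c'\Big[\frac T\omega+\omega^p\log^3T\,\Big(\operatorname{Ent}\Big(\frac{c}{\omega\log T}\Big)+\log T\Big)\Big].$$

No identifiability condition or lower bound on the intensities is needed. The same convex problem is solved for both values of $p$, and only the link used afterwards changes.

For the Gaussian kernel, $\operatorname{Ent}(\epsilon)\le c'\log^2(1/\epsilon)$ for small $\epsilon$ (van der Vaart and van Zanten, 2009). This gives the following.

**Corollary 3 (Gaussian kernel).** *In Proposition 2, let $k(x,y)=e^{-\gamma(x-y)^2}$ with $\gamma>0$. Then softplus prediction gives $\mathcal E\le c'(T/\omega+\omega\log^5T)$, and squareplus prediction with $\omega=T$ gives $\mathcal E\le c'\log^5T$, each with probability at least $1-1/T$.*

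When $d\ge6$, the first bound matches Proposition 1(ii) up to logarithms at every $\omega\in[1,T]$.

### 3.3 A single neuron

The networks behind Proposition 1 have one baseline that tends to zero with $T$. For less smooth kernels, a polynomial gap needs neither a small baseline nor a network.

**Proposition 4 (Matérn kernels).** *Let $d=1$ and let $k$ be a Matérn kernel whose RKHS is the Sobolev space $H^s(\mathbb R)$, with $s\ge1$. There is a constant $\sigma>0$ such that, for large $T$ and every estimator with the ReLU link, some $\theta^\star\in\Omega_\rho$ with baseline $\sigma$ satisfies*
$$\mathbb P\big(\mathcal E\ge cT^{2/(2s+1)}\big)\ge c.$$
*In contrast, the squareplus prediction of Proposition 2 with $\omega=T^{s/(s+1)}$ satisfies, for every $\theta^\star\in\Omega_\rho$,*
$$\mathbb P\big(\mathcal E\le c'T^{1/(s+1)}\log^4T\big)\ge1-1/T.$$

For the Laplace kernel, $s=1$ and the two exponents are $2/3$ and $1/2$.

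## 4 The example

This section describes the networks used for Proposition 1. Functions in $\mathcal H$ are continuous. Hence there is a continuous $f\in\mathcal H+\mathbb R$, strictly increasing on $[0,A]$, with $f(0)=0$ and $f(A/4)=2$. Set
$$\bar f=4\,\frac{f(3A/4)-f}{f(3A/4)-f(A/2)},\qquad W=\bar f(0).$$
Then $\bar f$ is strictly decreasing, $\bar f(A/2)=4$ and $\bar f(3A/4)=0$.

For a window, let $n_\ell$ be its number of events of type $\ell$, and let $\Sigma_\ell[g]$ be the sum of $g$ over their lags. Put $K=d-4$. For $a_1,\dots,a_K\in[0,1]$ and $\beta_1,\beta_2\in[0,1+W]$, define
$$\begin{aligned}
x^{(1)}&=\sigma\,(1-n_1-\dots-n_d),\\
x^{(2)}&=\sigma\,(\Sigma_1[\bar f]-Wn_2),\\
x^{(3)}&=\sigma\,(1-\Sigma_1[1+f]+\Sigma_2[1-f]-2n_3),\\
x^{(4)}&=\sigma\,\Big(1-\beta_1n_1-\beta_2n_2+\Sigma_3[\bar f]-n_4+\sum_{q=1}^Ka_qn_{4+q}\Big),\\
x^{(4+q)}&=\sigma\,(1-n_1-n_2),\qquad 1\le q\le K.
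\end{aligned}$$
Fix $\sigma>0$ so small that all these parameters belong to $\Omega_\rho$.

Let $\theta_0$ have $\beta_1=\beta_2=1+W$. For $i\in\{1,2\}$, let $\theta_i$ be obtained from $\theta_0$ by changing $\beta_i$ to $1-1/(6\sigma T)$.

Neuron 4 is the one that is hard to predict. Under $\theta_0$, a spike of neuron 1 or 2 silences it. Under $\theta_i$, it still fires at rate $1/(6T)$ when the window holds only a spike of type $i$. The training data cannot rule out either leak, so an estimator should allow for both.

Additivity prevents this. If both inhibitions are weak, their sum cannot cancel the excitation from neuron 3, whereas neuron 4 is silent when all three spikes are present. An accurate fit must therefore make one inhibition much stronger than is needed for silence. A single test spike then costs an amount set by the left tail of the link. The weak inputs $a_q$ ensure that a log-concave link cannot be both accurate and slowly decaying.

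## 5 Discussion

For the Gaussian kernel and $d\ge6$, the norm-constrained softplus estimator of Bonnet and Sangnier is optimal, up to logarithms, among all estimators that predict with softplus. The best sharpness is of order $\sqrt T$, again up to logarithms. A much smaller loss is possible by changing the link after fitting.

These are worst-case results: the difficult parameter depends on $T$, and the constants have not been optimized. The upper bounds concern minimization over all of $\Omega$ on a fine grid, not the finite-dimensional implementation of Bonnet and Sangnier. We leave open the small gap in the exponent for general convex log-concave links, and the Gaussian-kernel rates when all baselines are bounded below by a constant.

## References

- Barron, J. T. (2021). Squareplus: a softplus-like algebraic rectifier. arXiv:2112.11687.
- Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
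- Bonnet, A. and Sangnier, M. (2024). Nonparametric estimation of Hawkes processes with RKHSs. arXiv:2411.00621.
- Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- Brémaud, P. (1981). *Point Processes and Queues*. Springer.
- Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.*
- Costa, M., Graham, C., Marsalle, L. and Tran, V. C. (2020). Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Probab.*
- Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
- Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.*
- Kim, H. and Iwata, T. (2025). A representer theorem for Hawkes processes via penalized least squares minimization. arXiv:2510.08916.
- Marsden, A., Duchi, J. and Valiant, G. (2021). On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234.
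- Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.
- Mummalaneni, J. and Jain, S. (2026). An extreme learning machine for nonlinear Hawkes processes. arXiv:2612.33560.
- Paninski, L. (2004). Maximum likelihood estimation of cascade point-process neural encoding models. *Network*.
- Sulem, D., Rivoirard, V. and Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli*.
- van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*
- van der Vaart, A. and van Zanten, H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
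- Yang, Y., Etesami, J., He, N. and Kiyavash, N. (2017). Online learning for multivariate Hawkes processes. *NeurIPS*.

## A Preliminary lemmas

We use four standard facts.

**(F1)** If $Z^{(j)}\ge0$ are predictable and $\int_0^TZ^{(j)}\lambda^{(j)}_\star dt<\infty$ almost surely, then
$$\mathbb E\exp\sum_j\Big[\int_0^T\log Z^{(j)}\,dN^{(j)}+\int_0^T(1-Z^{(j)})\lambda_\star^{(j)}\,dt\Big]\le1$$
(Brémaud, 1981, Chapter VI).

**(F2)** The density of the trajectory on $[0,t)$ at a given list of events is the product of the intensities at those events, times $\exp(-\sum_j\int_0^t\lambda_\star^{(j)})$.

**(F3)** The total variation distance between the laws on $[0,T]$ under $\theta$ and $\theta'$ is at most
$$\mathbb E_\theta\sum_j\int_0^T|\lambda_\theta^{(j)}-\lambda_{\theta'}^{(j)}|(\xi_t)\,dt.$$
This follows by thinning the same Poisson measures until the first disagreement.

**(F4)** For i.i.d. $Y_i\in[0,y]$ and $v>0$, each of the inequalities
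$$\sum_{i\le n}Y_i\le2n\,\mathbb EY_1+yv,\qquad\sum_{i\le n}Y_i\ge\tfrac n2\,\mathbb EY_1-yv$$
holds with probability at least $1-e^{-v}$. This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times in $\{A,2A,\dots\}$ at which the window is empty. The process restarts afresh at these times. Its pieces on the intervals $[\tau_{i-1},\tau_i)$, called *cycles*, are therefore i.i.d.

**Lemma 5.** *Uniformly over $\Omega_\rho$, $\mathbb P(\tau_1+N_{\tau_1}>x)\le c'e^{-cx}$ for $x\ge0$. Moreover, there is a constant $c_0>0$ such that, with $n_0=\lceil c_0T\rceil$ and $T$ large,*
$$\mathbb P(\tau_{n_0}\le T\text{ and }N_T\le c'T)\ge1-e^{-cT}.$$

*Proof.* The total compensator at time $t$ is at most $dBt+\rho N_t$. Choose $\nu>0$ with $\nu'=\nu-\rho(e^\nu-1)>0$. Fact (F1) with $Z=e^\nu$ gives $\mathbb Ee^{\nu'N_t}\le e^{(e^\nu-1)dBt}$. Hence there is a constant $K_0$ with
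$$\mathbb P(N_{nA}>K_0n)\le e^{-n}\qquad(n\ge1).$$

Let $V_i$ count the events in the block $[(i-1)A,iA)$. Given the past before $iA$, the next block is empty with probability at least $e^{-dBA-V_i}$. If $N_{nA}\le K_0n$, then at least $n/2$ of the first $n$ blocks have $V_i\le2K_0$. If also $\tau_1>(n+1)A$, none of these is followed by an empty block. Successive conditioning gives
$$\mathbb P(\tau_1>(n+1)A)\le e^{-n}+(1-e^{-dBA-2K_0})^{n/2}.$$
Also $\mathbb P(N_{\tau_1}>K_0n)\le\mathbb P(\tau_1>nA)+e^{-n}$. This proves the first claim. The second follows from Chernoff's bound for the sum of the cycle lengths and from the bound on $N_{nA}$. ∎

For a measurable set $\mathcal U$ of windows, define
$$\pi_\theta(\mathcal U)=\mathbb E_\theta\int_0^{\min(\tau_1,2A)}\mathbf 1\{\xi_t\in\mathcal U\}\,dt.$$

**Lemma 6.** *Fix an output $\hat\lambda$, a component $j$, a set $\mathcal U$ and $\delta>0$. Write $\pi=\pi_{\theta^\star}(\mathcal U)$. For large $T$, the following hold, with probabilities taken over $N'$.*

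*(a) If $\big(\sqrt{\hat\lambda^{(j)}}-\sqrt{\lambda_\star^{(j)}}\big)^2\ge\delta$ on $\mathcal U$, then*
$$\mathbb P(\mathcal E\ge c\delta\pi T-2\log T)\ge1-2e^{-c\pi T}-1/T.$$

*(b) If $\lambda_\star^{(j)}\ge\delta$ and $\hat\lambda^{(j)}\le\delta e^{-\Gamma}$ on $\mathcal U$, where $\Gamma\in[0,\infty]$, then*
$$\mathbb P(\mathcal E\ge\Gamma-\delta T-2\log T)\ge1-e^{-c\delta\pi T}-2e^{-c\pi T}-1/T.$$

*Proof.* Let $O$ be the time that $\xi'_t$ spends in $\mathcal U$ during $[0,T]$. Apply (F4) to the first $n_0$ cycles, each truncated at length $2A$, with $v=n_0\pi/(8A)$. With Lemma 5 and $\pi\le2A$, this gives $O\ge c\pi T$ with probability at least $1-2e^{-c\pi T}$.

Let
$$Q=\sum_\ell\int_0^T\Big(\sqrt{\hat\lambda^{(\ell)}}-\sqrt{\lambda_\star^{(\ell)}}\Big)^2(\xi_t')\,dt.$$
Fact (F1) with $Z=\sqrt{\hat\lambda/\lambda_\star}$, taken to be $1$ where $\lambda_\star=0$, reads $\mathbb Ee^{(Q-\mathcal E)/2}\le1$. Thus
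$$\mathbb P(\mathcal E\ge Q-2\log T)\ge1-1/T.\tag{1}$$
In case (a) we have $Q\ge\delta O$, which proves the claim.

In case (b), let $E$ be the event that no test spike of type $j$ occurs while $\xi_t'\in\mathcal U$. Fact (F1) with $Z^{(j)}=\mathbf 1\{\xi'_t\notin\mathcal U\}$, and $Z^{(\ell)}=1$ otherwise, gives $\mathbb E[\mathbf 1_Ee^{\delta O}]\le1$. Hence
$$\mathbb P(E,\ O\ge c\pi T)\le e^{-c\delta\pi T}.$$
Let $\check\lambda$ equal $\hat\lambda$, except that $\check\lambda^{(j)}=\delta$ on $\mathcal U$. Outside $E$, we have $L'(\hat\lambda)\ge L'(\check\lambda)+\Gamma-\delta T$. Applying (1) to $\check\lambda$ finishes the proof. ∎

## B Proof of Proposition 1

We use the networks of Section 4. Constants do not depend on the weights $a_q$.

**Lemma 7.** *For $i\in\{1,2\}$, the laws of $N$ on $[0,T]$ under $\theta_0$ and $\theta_i$ are at total variation distance at most $1/6$.*

*Proof.* The intensities can differ only in component 4, at times $t$ when $n_1+n_2\ge1$. Consider such a time on a trajectory generated by $\theta_0$.

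Neuron 1 fires only on an empty window. Neuron 2 fires only within $3A/4$ of a spike of type 1, and at most once after each such spike. Let $t_1$ be the last spike of type 1 before $t$. Then no event of $\xi_t$ precedes $t_1$, and $n_1+n_2\ge1$ throughout $(t_1,t]$. In particular, $\xi_t$ contains no event of type $5$ or higher.

Consider neuron 3 during $(t_1,t]$.

- If $(n_1,n_2)=(1,0)$, then $x^{(3)}\le0$.
- If $(n_1,n_2)=(0,1)$, the spike of type 2 has lag $u>A/4$, so $x^{(3)}\le\sigma(2-f(u))<0$.
- If $(n_1,n_2)=(1,1)$, then $x^{(3)}\le\sigma(1-f(u)-2n_3)$, where $u$ is the lag of the spike of type 1.

So neuron 3 fires at most once in this interval, after neuron 2 and before $t_1+A/4$.

Consequently, at time $t$, we have $\Sigma_3[\bar f]=0$ if $n_2=0$. We have $\Sigma_3[\bar f]\le0$ if $n_1=0$, since any spike of type 3 then has lag above $3A/4$. If $n_1=n_2=1$, we have $\Sigma_3[\bar f]\le W$ and $\beta_1+\beta_2\ge1+W$.

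In every case, $x^{(4)}(\xi_t)\le1/(6T)$ for each of the three parameters. Fact (F3) concludes. ∎

Choose $\eta\in(0,A/8]$ with $f(\eta)\le1/4$. Fix disjoint intervals $I_1,\dots,I_d\subset[A/2-\eta,A/2]$ of positive length, in decreasing order, and let $I=\prod_\ell I_\ell$. For $u\in I$ and $S\subset\{1,\dots,d\}$, put
$$\xi_S(u)=\{(\ell,u_\ell):\ell\in S\}.$$
Let $\mathcal S$ consist of $\{1,2,3\}$ and all subsets of $\{3,\dots,d\}$.

**Lemma 8.** *For $i\in\{0,1,2\}$, $S\in\mathcal S\cup\{\{1\},\{2\}\}$ and every measurable $\mathcal U$,*
$$\pi_{\theta_i}(\mathcal U)\ge c\operatorname{Leb}\{u\in I:\xi_S(u)\in\mathcal U\}.$$

*Proof.* Suppose first that $S\ne\{2\}$. Take $t\in(A/2,A)$, so that $t<\tau_1$. Consider the history on $[0,t)$ with one event of type $\ell$ at time $t-u_\ell$ for each $\ell\in S$, and no other event. Its events occur in increasing order of type.

Each of these events has intensity at least $\sigma/2$. For $S=\{1,2,3\}$, the three intensities are at least $\sigma$, $4\sigma$ and $\sigma(1-2f(\eta))$. In the other cases they are at least $\sigma$.

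For $S=\{2\}$, take $t\in(17A/16,2A)$ and add an event of type 1 at time $t-v$, with $v\in(A,17A/16)$. This event lies in $[0,A)$, so $\tau_1\ge2A$, and it has left the window at time $t$. Since $v-u_2\le11A/16$, the event of type 2 has intensity at least $\sigma\bar f(11A/16)>0$.

The compensators of all these histories are bounded. By (F2), their densities are bounded below. Integrating over the lags and over $t$ gives the claim. ∎

Now fix an output of the estimator and $u\in I$. Write
$$\phi=\hat\varphi_4/\sigma,\qquad z_S=\hat\mu_4+\sum_{\ell\in S}\hat g_{4\ell}(u_\ell),\qquad y_S=\lambda_{\theta_0}^{(4)}(\xi_S(u))/\sigma,$$
omitting braces in subscripts. The values that we need are
$$y_\emptyset=1,\qquad y_4=y_{123}=0,\qquad y_{34}=\bar f(u_3)\ge4,\qquad y_3=1+y_{34},\qquad y_5=1+a_1,$$
$$y_{\{4\}\cup J}=\sum_{4+q\in J}a_q\quad\text{for }J\subset\{5,\dots,d\}.$$

Call $u$ *$r$-accurate* if $|\sqrt{\phi(z_S)}-\sqrt{y_S}|\le\sqrt r$ for all $S\in\mathcal S$. This implies
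$$|\phi(z_S)-y_S|\le2\sqrt{ry_S}+r.\tag{2}$$

**Lemma 9.** *There is a constant $r_0>0$ such that, if $0<r\le r_0$ and $u$ is $r$-accurate, then $\phi_{\min}=\min(\phi(z_1),\phi(z_2))$ satisfies the following.*

*(i) If $\hat\varphi_4$ is the ReLU, then $\phi_{\min}=0$.*

*(ii) If $\hat\varphi_4$ is a softplus of sharpness $\omega$ and all $a_q=16r$, then $\sigma\omega\ge1/(100r)$ and $\phi_{\min}\le e^{-\sigma\omega/4}$.*

*(iii) If $\hat\varphi_4$ is convex and log-concave and $a_q=r^{1-2^{-q}}$, then $\phi_{\min}\le e^{-c/a_K}$.*

*Proof.* Choose $r_0\le1/500$ so that the errors in (2) are at most $1/4$ and $r_0^{-2^{-K}}\ge16$. In all three cases, $\phi$ is convex and nondecreasing.

Put $\Delta=z_\emptyset-z_4=z_3-z_{34}$. Monotonicity gives $z_4<z_\emptyset<z_{34}$, so $\Delta>0$. Moreover,
$$\phi(z_{34})-\phi(z_\emptyset)\ge\tfrac52,\qquad\phi(z_{34}+\Delta)-\phi(z_{34})\le\tfrac32.$$
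Convexity forces $z_{34}-z_\emptyset\ge\Delta$, and so $z_3\ge z_\emptyset+2\Delta$. By additivity,
$$z_1+z_2=z_{123}+2z_\emptyset-z_3\le z_{123}+z_4-\Delta.$$
With $z_*=\max(z_{123},z_4)$, we obtain
$$\phi(z_*)\le r,\qquad\min(z_1,z_2)\le z_*-\Delta/2.\tag{3}$$

(i) Here $z_*\le\sigma r$ and $\Delta\ge\sigma(3/4-r)$. By (3), $\min(z_1,z_2)<0$.

(ii) Let $\zeta=\sigma\omega$, so that $e^{\omega z}=e^{\zeta\phi(z)}-1$. Accuracy gives
$$\phi(z_4)\le r,\qquad\phi(z_{45}),\ \phi(z_{46})\ge9r,\qquad\phi(z_{456})\le45r.$$
Exponentiate the identity $\omega(z_{45}+z_{46})=\omega(z_4+z_{456})$ and use $x\le e^x-1\le xe^x$. This gives $81\le45e^{46\zeta r}$, hence $\zeta r\ge1/100$.

The softplus exceeds the ReLU by an amount between $0$ and $1/\omega$. Thus $z_*\le\sigma r$ and $\Delta\ge\sigma(3/4-101r)$. By (3), $\min(z_1,z_2)\le-\sigma/4$. Therefore $\phi_{\min}\le e^{-\zeta/4}/\zeta\le e^{-\zeta/4}$.

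(iii) Set $a_0=1$, $\Delta_0=\Delta$ and $\Delta_q=\hat g_{4,4+q}(u_{4+q})$ for $q\ge1$. Then $a_{q+1}=\sqrt{ra_q}$ and $a_q\ge16r$.

The points $z_4+\Delta_q$ and $z_4+\Delta_q+\Delta_{q+1}$ are of the form $z_S$ with $S\in\mathcal S$. Their target values $y_S$ are $a_q$ and $a_q+a_{q+1}$. Accuracy therefore gives
$$\phi(z_4+\Delta_q)\ge\tfrac9{16}a_q,\qquad\phi(z_4+\Delta_q)-\phi(z_4)\ge\tfrac12a_q\qquad(0\le q\le K).$$
In particular $\Delta_q>0$. For $q<K$, (2) gives
$$\phi(z_4+\Delta_q+\Delta_{q+1})-\phi(z_4+\Delta_q)\le a_{q+1}+(2\sqrt2+2)\sqrt{ra_q}+2r\le8a_{q+1}.$$
Comparing consecutive slopes of the convex function $\phi$ yields $a_q/(2\Delta_q)\le8a_{q+1}/\Delta_{q+1}$. Hence
$$\Delta_K\le16^Ka_K\Delta.$$

If $\phi(z_*)=0$, then $\phi_{\min}=0$ by (3). Otherwise $\phi(z_*+\Delta_K)\ge9r\ge e\,\phi(z_*)$, and log-concavity gives $\phi(z_*-t)\le re^{-t/\Delta_K}$ for $t\ge0$. Take $t=\Delta/2$ and use (3). ∎

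**End of the proof.** Choose $r$ as follows, with the weights $a_q$ prescribed by Lemma 9.

- In case (i), take $r=r_0$ and $a_q=0$.
- In case (ii) with data-driven sharpness, take $r=T^{-1/2}$.
- For deterministic $\omega\le\sqrt T$, take $r=\min(r_0,1/(200\sigma\omega))$. Then no $u$ is $r$-accurate.
- For deterministic $\omega>\sqrt T$, take $r=r_0$.
- In case (iii), take $r=T^{-1/(2-2^{-K})}$. Then $rT=1/a_K=R_T$.

In each case $rT\ge cR_T$, and every $r$-accurate $u$ has $\phi_{\min}\le e^{-c_1R_T}$ for a constant $c_1>0$.

Let $\mathcal U_0$ be the set of windows on which
$$\Big(\sqrt{\hat\lambda^{(4)}}-\sqrt{\lambda^{(4)}_{\theta_0}}\Big)^2>\sigma r.$$
For $i\in\{1,2\}$, let $\mathcal U_i$ be the set of windows that consist of one event of type $i$ and satisfy $\hat\lambda^{(4)}\le\sigma e^{-c_1R_T}$.

Every $u\in I$ has either $\xi_S(u)\in\mathcal U_0$ for some $S\in\mathcal S$, or $\xi_{\{i\}}(u)\in\mathcal U_i$ for some $i\in\{1,2\}$. By Lemma 8, there is a constant $c_2>0$ such that the three training events
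$$E_i=\{\pi_{\theta_i}(\mathcal U_i)\ge c_2\},\qquad i\in\{0,1,2\},$$
cover the sample space. One of them has probability at least $1/3$ under $\theta_0$. By Lemma 7, that event has probability at least $1/6$ under the corresponding $\theta_i$.

Take $\theta^\star=\theta_i$ and condition on a training trajectory in $E_i$. If $i=0$, apply Lemma 6(a) with $\delta=\sigma r$. Otherwise, apply Lemma 6(b) with $\delta=1/(6T)$ and $\Gamma=c_1R_T-\log(6\sigma T)$. Since $R_T\ge T^{3/7}$, the logarithmic terms are negligible, and $\mathbb P(\mathcal E\ge cR_T)\ge c$ for large $T$.

Finally, replace the baseline $\mu_2=0$ by $T^{-2}$. By (F3), the law of each trajectory changes by at most $1/T$ in total variation. On every path, $L'(\lambda_\star)$ increases by at most $1/T$. The conclusion therefore also holds with positive baselines. ∎

## C Proof of Proposition 2

Both $\psi_0$ and $\psi_1$ are increasing and 1-Lipschitz, have a 1-Lipschitz logarithm, and satisfy $\psi(x)=x+\psi(-x)$. For $x\ge0$,
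$$\tfrac12e^{-x}\le\psi_1(-x)\le e^{-x}\le\frac1{1+x}\le\psi_0(-x)\le1.\tag{4}$$
Consequently, on $\mathbb R$,
$$\max(0,x)\le\varphi_{1,\omega}(x)\le\varphi_{0,\omega}(x)\le\max(0,x)+1/\omega.\tag{5}$$

Extend both trajectories beyond $T$. Let $\bar n=\lfloor T/A\rfloor+1$ and $m=c'\log T$. By Lemma 5, for $c'$ large enough, there is an event $\mathcal G$ of probability at least $1-1/(2T)$ on which:

- the training trajectory satisfies $N_T\le c'T$ and $\tau_{n_0}\le T$;
- each of the first $\bar n$ cycles of each trajectory has length at most $m$ and at most $m$ events.

On $\mathcal G$, all windows up to time $T$ have at most $m$ events.

**Step 1: training loss.** For $\theta\in\Omega$, the reproducing property gives
$$|g_{j\ell}|\le\kappa C+B,\qquad|h_{j\ell}(x)-h_{j\ell}(y)|\le C\sqrt{2L_k|x-y|}.$$
The link is 1-Lipschitz. Summing over events, the Riemann error in each component is therefore at most
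$$N_T\Big(AC\sqrt{2L_kT/M}+2(\kappa C+B)\,T/M\Big)\le c'N_T/\omega,$$
where the second term accounts for the two ends of the support. Since $L_{M,\omega}(\hat\theta)\le L_{M,\omega}(\theta^\star)$, (5) gives, on $\mathcal G$ and for both values of $p$,
$$L(\hat\lambda)-L(\lambda_\star)\le c'T/\omega.\tag{6}$$

**Step 2: brackets.** Fix a smallest $\epsilon$-net of $\Omega$, with $\epsilon=1/(\omega(1+m))$. For $\theta$ in the net, define $\lambda^\pm=\varphi_{p,\omega}(x_\theta\pm1/\omega)$ on windows with at most $m$ events, and $\lambda^\pm=\lambda_\star$ on the others. Then
$$0\le\lambda^+-\lambda^-\le2/\omega,\qquad\lambda^+\le e^2\lambda^-.$$
For some point of the net, $\lambda^-\le\hat\lambda\le\lambda^+$ on all windows with at most $m$ events.

On these windows $|x_\theta|\le c'm$. By (4) and $\omega\le T$, wherever $\lambda_\star>0$ we have
$$\log(\lambda_\star/\lambda^\pm)\le G:=c'\omega^p\log T,$$
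and we may assume $G\ge1$. This is the only step in which the two links give different bounds.

Let $D(y,y')=y\log(y/y')-y+y'$, with $D(0,y')=y'$. For a bracket $\lambda$, put
$$F_\lambda=\sum_jD(\lambda_\star^{(j)},\lambda^{(j)}),\qquad\mathcal D(\lambda)=\int_0^TF_\lambda(\xi_t)\,dt,$$
and define $\mathcal D'$ in the same way on $N'$. Note that $0\le F_\lambda\le c'mG$.

In each component, $D(y,\lambda^-)\le D(y,\lambda^+)+y\log(\lambda^+/\lambda^-)$. If $y\ge e^2\lambda^+$, the last term is at most $2y\le2D(y,\lambda^+)$. Otherwise $y\le e^4\lambda^-$, and it is at most $e^4(\lambda^+-\lambda^-)$. Hence
$$\mathcal D(\lambda^-)\le3\mathcal D(\lambda^+)+c'T/\omega.\tag{7}$$

**Step 3: likelihood and divergence.** Fix a bracket $\lambda$. Let $\Lambda=\log(\lambda_\star/\lambda)$, set to $0$ where $\lambda_\star=0$. Then
$$L(\lambda)-L(\lambda_\star)-\mathcal D(\lambda)=\sum_j\int_0^T\Lambda^{(j)}\,(dN^{(j)}-\lambda_\star^{(j)}dt).$$

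Write $\Psi(x)=e^x-1-x$ and let $\nu=\pm1/(6G)$. For $0\le x\le G$, we have $\Psi(\nu x)\le\nu^2x^2$ and $\Psi(-x)\ge x^2/(2+x)\ge x^2/(3G)$. For $x<0$, the power series gives $\Psi(\nu x)\le\nu^2\Psi(-x)$. Therefore
$$\lambda_\star\Psi(\nu\Lambda)\le3G\nu^2\lambda_\star\Psi(-\Lambda)\le3G\nu^2D(\lambda_\star,\lambda).$$

Apply (F1) with $Z=e^{\nu\Lambda}$ and Markov's inequality. With probability at least $1-2e^{-v}$,
$$|L(\lambda)-L(\lambda_\star)-\mathcal D(\lambda)|\le\tfrac12\mathcal D(\lambda)+6Gv.\tag{8}$$
The same holds for $L'$ and $\mathcal D'$.

**Step 4: from training to test.** Let $Y_i$ be the integral of $F_\lambda$ over the $i$th training cycle if that cycle has length at most $m$, and $0$ otherwise. Define $Y_i'$ in the same way on $N'$. These variables are i.i.d. with values in $[0,c'm^2G]$. On $\mathcal G$,
$$\sum_{i\le n_0}Y_i\le\mathcal D(\lambda),\qquad\mathcal D'(\lambda)\le\sum_{i\le\bar n}Y_i'.$$
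Since $\bar n\le c'n_0$, (F4) shows that on $\mathcal G$, outside an event of probability $2e^{-v}$,
$$\mathcal D'(\lambda)\le c'\big(\mathcal D(\lambda)+m^2Gv\big).\tag{9}$$

**Step 5: conclusion.** Take $v=\operatorname{Ent}(\epsilon)+\log(12T)$. With probability at least $1-1/T$, the event $\mathcal G$ holds together with three inequalities at every point of the net: (8) for $\lambda^+$ on $N$, (8) for $\lambda^-$ on $N'$, and (9) for $\lambda^-$.

Consider the pair that brackets $\hat\lambda$. We have $L(\lambda^+)\le L(\hat\lambda)+2dT/\omega$. So (6) and (8) give $\mathcal D(\lambda^+)\le c'(T/\omega+Gv)$. By (7) and (9),
$$\mathcal D'(\lambda^-)\le c'(T/\omega+m^2Gv).$$
Finally, $L'(\hat\lambda)\le L'(\lambda^-)+2dT/\omega$. Inequality (8) on $N'$ then gives $\mathcal E\le c'(T/\omega+m^2Gv)$, which is the stated bound. ∎

## D Proof of Proposition 4

**Upper bound.** Matérn kernels with $s\ge1$ are bounded and Lipschitz. Sobolev balls on a bounded interval have supremum-norm entropy $O(\epsilon^{-1/s})$ (Birman and Solomjak, 1967). Thus $\operatorname{Ent}(\epsilon)\le c'\epsilon^{-1/s}$, and Proposition 2 gives the claim.

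**Lower bound.** Let $n=\lceil T^{2/(2s+1)}\rceil$ and $a=\eta n/T$, where $\eta>0$ is a small constant. Then $a\to0$.

Fix a smooth, compactly supported $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,3A/4]$ and to $1$ on $[7A/8,A]$. Split $J=[A/4,A/2]$ into $n$ equal intervals $J_1,\dots,J_n$. Let $\chi_i$ be a translated and rescaled copy of one smooth function with values in $[0,1]$, equal to $1$ on $J_i$ and vanishing outside the concentric interval of three times its length.

Let $\theta_0,\dots,\theta_n$ have baseline $\sigma$, offset $-a$ and interaction functions
$$g_0=-a-(\sigma-2a)\chi_0,\qquad g_i=g_0+2a\chi_i.$$
We have $\|a\chi_i\|_{\mathcal H}\le c'an^{s-1/2}\le c'\eta$. So all these parameters belong to $\Omega_\rho$ when $\sigma$ and $\eta$ are small and $T$ is large.

Since $\lambda_{\theta_0}\le\sigma$, fact (F3) bounds the total variation distance between $\theta_0$ and $\theta_i$ by
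$$2a\cdot\frac{3A}{4n}\cdot\sigma T=\tfrac32A\sigma\eta.$$
Choose $\eta$ so that this is at most $1/12$.

For $u=(u_0,u_1,u_2)\in I=[7A/8,A]\times J\times J$, consider the four windows with lags
$$\{u_0\},\qquad\{u_0,u_1\},\qquad\{u_0,u_2\},\qquad\{u_0,u_1,u_2\}.$$
Under $\theta_0$, their intensities are $a,0,0,0$. Under $\theta_i$, the last has intensity at least $a$ when $u_1\in J_i$.

Each of these windows can be the entire history at a time $t\in(A,3A/2)$. Its first event then lies in $[0,A)$, so $\tau_1\ge2A$. All gaps between its events are at most $3A/4$, so each event has intensity at least $\sigma-2a\ge\sigma/2$. By (F2), the conclusion of Lemma 8 holds for these four families of windows, under every $\theta_i$.

Let $\mathcal U_0$ be the set of windows on which $(\sqrt{\hat\lambda}-\sqrt{\lambda_{\theta_0}})^2\ge a/12$. Let $U\subset I$ be the set of $u$ for which none of the first three windows lies in $\mathcal U_0$.

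For $u\in U$, the fitted intensity is at least $a/2$ on the first window and at most $a/4$ on the next two. By additivity, the argument of the ReLU on the fourth window is at most $a/4+a/4-a/2=0$. So $\hat\lambda$ vanishes there.

Suppose first that $\operatorname{Leb}(U)\le\operatorname{Leb}(I)/2$ with probability at least $1/2$ under $\theta_0$. On that event, $\pi_{\theta_0}(\mathcal U_0)\ge c$. Lemma 6(a) then gives $\mathbb P(\mathcal E\ge caT)\ge c$ under $\theta_0$, and $aT\ge\eta T^{2/(2s+1)}$.

Otherwise, $\operatorname{Leb}(U)>\operatorname{Leb}(I)/2$ with probability at least $1/2$. On that event, at least a third of the indices $i\in\{1,\dots,n\}$ satisfy
$$\operatorname{Leb}(U\cap\{u_1\in J_i\})\ge\frac{\operatorname{Leb}(I)}{4n}.$$
Hence some deterministic $i$ satisfies this inequality with probability at least $1/6$ under $\theta_0$, and so with probability at least $1/12$ under $\theta_i$.

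When it holds, the set $\mathcal U_i=\{\hat\lambda=0,\ \lambda_{\theta_i}\ge a\}$ has $\pi_{\theta_i}(\mathcal U_i)\ge c/n$. Apply Lemma 6(b) with $\delta=a$ and $\Gamma=\infty$. Since $aT/n=\eta$ and $T/n\to\infty$, we obtain $\mathbb P(\mathcal E=\infty)\ge c$ under $\theta_i$. ∎
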